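# Fractional Spikes and Replica Symmetry Breaking in a Single Optimization-Induced Random Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** We go beyond the leading semicircle law for the matrix induced by one Gibbs sample of the dense Gaussian maximum-average subtensor problem. For every tensor order $p\ge2$, density $0<m<1$ and positive temperature, smooth linear eigenvalue statistics are asymptotically Gaussian. Their variance is universal. Their order-one mean is generated by an explicit determinant built from the Parisi measure, whose zeros in the unit disc give all the outliers. For $m\le1/2$, excluding $(p,m)=(2,1/2)$, this mean identifies the phase. It is produced by finitely many spikes exactly when the Parisi measure has finite support, and their multiplicities are then all integers exactly when the model is replica symmetric. For every $p$ and $m$, one sample also determines the whole Parisi measure once it is resolved in the eigenbasis of a second, sample-independent contraction. The Hamiltonian is unperturbed and no ansatz is assumed.

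---

A limiting density is only the first thing a random spectrum records. Linear statistics of a Wigner matrix have Gaussian fluctuations of order one [1]. A finite-rank deformation $P$ leaves the density unchanged, but it shifts these fluctuations [2] and may detach outliers [3]. Both effects are controlled by the polynomial $\det(1-wP)$, whose factors list the spikes with their integer multiplicities.

Spin-glass theory has long asked how glassy order appears in spectral data. Sompolinsky, and Mézard and Parisi, computed by nonrigorous methods how equilibrium configurations of the Sherrington–Kirkpatrick model project on the eigenvectors of the coupling matrix [4]. There the eigenvalues do not depend on the configuration. For tensor contractions [5] they do, so the Gibbs measure can act on the eigenvalues themselves.

Pérez Castillo [6] posed this question for the dense Boolean maximum-average subtensor problem ($p$-MAS) [7], contracting the disorder tensor along its own Gibbs samples. He found that the leading density of one induced matrix is insensitive to glassy order, whereas the difference of two such matrices reflects the overlap distribution. He noted that Gibbs conditioning might add finite-rank corrections to the single matrix, and left them undetermined.

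We compute the correction and find that one matrix already sees replica symmetry breaking. The polynomial $\det(1-wP)$ is replaced by a function $\mathcal D(w)$ of the Parisi measure. For $m\le1/2$ and $(p,m)\ne(2,1/2)$, this function is rational only in the replica-symmetric phase. Finitely many steps of breaking produce spikes of fractional multiplicity. Infinitely many steps cannot be represented by any finite set of spikes.

The mechanism is an exact form of the replica trick. At finite size, the Gibbs average of a polynomial observable is the value at $n=0$ of a polynomial in $n$. At positive integers $n$, that polynomial describes a Wigner matrix with $n$ planted replicas, so the induced matrix behaves as a deformation of rank $n\to0$.

Evaluating this limit requires the overlap structure of the unperturbed $p$-MAS. Aronow and Lopatto established that structure for mixed even Ising models [8]. We give a short proof for Boolean spins at fixed density. It uses their observation that the disorder is log-concave given a sample [9], in the fixed-magnetization form of Boursier and Mourrat [10], and an expansion in the spirit of the Franz–De Sanctis identities [11].

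Fix $p\ge2$, $m\in(0,1)$, $0<\beta<\infty$, and integers $K$ with $K/N\to m$. Let $\xi(q)=q^p$ and $c_N^2=p!/N^{p-1}$. With independent standard Gaussians $J_A$, set

$$
H(\sigma)=c_N\sum_{|A|=p}J_A\prod_{i\in A}\sigma_i,\qquad M_{ij}(\sigma)=\sigma_i\sigma_j\,\partial_i\partial_jH(\sigma).\tag{1}
$$

The Gibbs measure $G\propto e^{\beta H}$ lives on $\Sigma_K=\{\sigma\in\{0,1\}^N:\sum_i\sigma_i=K\}$, and $\langle\cdot\rangle$ averages over its replicas. We write $R_{ab}=N^{-1}\sum_i\sigma_i^a\sigma_i^b$ and $R_{abc}=N^{-1}\sum_i\sigma_i^a\sigma_i^b\sigma_i^c$. Probabilities refer to the disorder and the replicas jointly.

For one sample $\sigma$, let $\mathsf M$ be the active $K\times K$ block of $M(\sigma)$ divided by $s_N$, where $s_N^2=Kc_N^2\binom{K-4}{p-2}\to m\xi''(m)$. We compare it with the symmetric $K\times K$ matrix $W$ having zero diagonal and independent $N(0,1/K)$ entries above it. Define polynomials $\Gamma_k$ by $\Gamma_k(w+w^{-1})=w^k+w^{-k}$, and expand functions on $[-2,2]$ as $f=f_0+\sum_{k\ge1}f_k\Gamma_k$.

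For a probability measure $\mu$ on $[0,m]$, put $\alpha(t)=\mu[0,t]$ and solve

$$
\partial_t\Phi+\tfrac12\beta^2\xi''(t)\big(\Phi_{xx}+\alpha(t)\Phi_x^2\big)=0,\qquad \Phi(m,x)=\log(1+e^x).\tag{2}
$$

The Parisi functional is

$$
\mathcal P(\mu)=\min_h\{\Phi(0,h)-mh\}-\frac{\beta^2}2\int_0^mt\,\xi''(t)\alpha(t)\,dt.\tag{3}
$$

Starting from the minimizing value $X_0=h$, let

$$
dX_t=\beta^2\xi''(t)\alpha(t)u_t\,dt+\beta\sqrt{\xi''(t)}\,dB_t,\qquad u_t=\Phi_x(t,X_t),\tag{4}
$$

and put $T(s,t)=\mathbb E[u_su_t^2]$ for $s\le t$. The substitution in Lemma 4 below turns (2) into the Ising equation, so the usual regularity applies [12]. The spatial derivatives of $\Phi$ are bounded, $\Phi_{xx}>0$, and $u$ is a martingale in $(0,1)$ with $u_0=m$. All these objects depend continuously on $\mu$.

Recall the Ghirlanda–Guerra identities,

$$
\mathrm{Law}\big(R_{1,n+1}\,\big|\,(R_{ab})_{a,b\le n}\big)=\frac1n\,\mu+\frac1n\sum_{l=2}^n\delta_{R_{1l}}.\tag{5}
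$$

A limiting overlap array satisfying them is ultrametric. Its law is that of the Ruelle cascade of $\mu$, and is weakly continuous in $\mu$ [13, Ch. 2].

**Proposition 1.** *The overlap array of $G$ converges in law to the Ruelle cascade of a minimizer $\mu$ of $\mathcal P$. On $\operatorname{supp}\mu$ we have $\mathbb Eu_s^2=s$, so $\operatorname{supp}\mu\subset[m^2,m)$. If $s$ and $t$ are the smallest and largest of $R_{12},R_{13},R_{23}$, then $R_{123}-T(s,t)\to0$ in probability.*

From now on $\mu$ is this Parisi measure. For $s\le t$, define

$$
\kappa(s)=\frac{\beta\xi''(s)}{\sqrt{m\xi''(m)}},\qquad \vartheta(s,t)=\kappa(s)\,\mathbb E\big[u_s\Phi_{xx}(t,X_t)\big].
$$

By Itô's formula, $\Phi_{xx}(t,X_t)+\int_0^t\alpha\,d[u]$ is a martingale, and $\Phi_{xx}(m,X_m)=u_m-u_m^2$. Hence $\partial_t\vartheta=-\kappa(s)\alpha(t)\partial_tT$, where $\partial_tT=\beta^2\xi''(t)\mathbb E[u_s\Phi_{xx}(t,X_t)^2]$. For $s\in\operatorname{supp}\mu$ this gives

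$$
\vartheta(s,t)=\kappa(s)\Big(s-\int T(s,t\vee r)\,\mu(dr)\Big).\tag{6}
$$

For small complex $w$, the *replica determinant* is

$$
\begin{aligned}
\mathcal D(w)&=e^{S(w)}\det\big(I-\mathcal K(w)\big),\\
S(w)&=\int\Big[\int_s^m\frac{w\kappa(s)\,\partial_tT(s,t)}{1-w\vartheta(s,t)}\,dt-\log\big(1-w\vartheta(s,m)\big)\Big]\mu(ds),\\
\mathcal K(w)&=\Big(w\kappa(m)+\frac{p-2}m\,w^2\Big)\,1\otimes1-\int\frac{w\kappa(s)}{1-w\vartheta(s,s)}\,u_s\otimes u_s\,\mu(ds).
\end{aligned}\tag{7}
$$

Here $\mathcal K$ is a trace-class operator on the space of random variables with inner product $(f,g)=\mathbb E[u_mfg]$. Define $\tau_k$ by $-\log\mathcal D(w)=\sum_{k\ge1}\tau_kw^k/k$.

**Theorem 1.** *Let $p\ge2$, $0<m<1$ and $0<\beta<\infty$.*

*(a) There is a unique compactly supported distribution $\Delta$, of order at most one, with $\Delta(1)=\Delta(\Gamma_1)=0$ and $\Delta(\Gamma_k)=\tau_k$ for $k\ge2$. For every real $f\in C^1(\mathbb R)$ of polynomial growth,*

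$$
\operatorname{Tr}f(\mathsf M)-\mathbb E\operatorname{Tr}f(W)\ \Longrightarrow\ N\Big(\Delta(f),\ \sum_{k\ge2}2kf_k^2\Big),\tag{8}
$$

*and the means converge.*

*(b) The function $\mathcal D$ extends holomorphically to $|w|<1$, where its zeros $w_i$ are real. On $\mathbb R\setminus[-2,2]$, the eigenvalue counting measure of $\mathsf M$ converges vaguely in probability to $\sum_i\delta_{w_i+1/w_i}$, with zeros counted by multiplicity.*

Setting $\beta=0$ gives $\mathcal D=1-(p-2)w^2$, which reproduces the known outliers of an unconditioned contraction for $p\ge4$ [5].

Suppose $\mu=\sum_{l\le r}\mu_l\delta_{q_l}$, with positive masses and $q_1<\dots<q_r$. Put $\alpha_l=\alpha(q_l)$ and $\vartheta_{lj}=\vartheta(q_l,q_j)$. Integrating over each step of $\alpha$ in (7) gives

$$
\mathcal D(w)=\det\big(I-\mathcal K(w)\big)\prod_l(1-w\vartheta_{ll})^{-\mu_l/\alpha_l}\prod_{l<j}(1-w\vartheta_{lj})^{\mu_l\mu_j/(\alpha_{j-1}\alpha_j)},\tag{9}
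$$

and the first factor is rational. We say that the spectrum has *finitely many spikes* if

$$
\tau_k=\sum_i\nu_i\theta_i^k\qquad\text{for all }k\ge2,\tag{10}
$$

with finitely many distinct nonzero $\theta_i\in\mathbb C$. The multiplicities $\nu_i\ne0$, which may be negative, are then unique. By Theorem 1, this is a property of the mean eigenvalue density of $\mathsf M$.

**Theorem 2.** *Assume in addition that $m\le1/2$ and $(p,m)\ne(2,1/2)$.*

*(a) The spectrum has finitely many spikes if and only if $\mu$ has finite support.*

*(b) In that case, all multiplicities are integers if and only if $\mu$ is a point mass.*

*(c) If $\mu=x\delta_{q_1}+(1-x)\delta_{q_2}$ with $q_1<q_2$ and $0<x<1$, then the smallest spike of noninteger multiplicity has multiplicity $1-x$ modulo one.*

The whole measure can be recovered from one sample if eigenvectors are also used. Let $\Pi$ be the projection on $\mathbf 1^\perp$, and put $L=\Pi M(\mathbf 1)\Pi/\sqrt{p(p-1)}$ and $v=\Pi\sigma/\sqrt N$. Define $U_k$ by $\sum_kU_k(x)w^k=(1-wx+w^2)^{-1}$. The following is a tensor counterpart of the calculations in [4].

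**Theorem 3.** *Let $p\ge2$, $0<m<1$ and $0<\beta<\infty$. Put $c=\beta\xi''(m)/\sqrt{p(p-1)}$ and $\chi(s)=\int_s^m\alpha(t)\,dt$. For every $k\ge0$, in probability,*

$$
v^{\mathsf T}U_k(L)\,v\ \longrightarrow\ (k+1)\int_{m^2}^m\big(c\chi(s)\big)^k\,ds.\tag{11}
$$

*Given $m$, these limits determine $\mu$ without knowledge of $\beta$.*

We now prove these statements. It is convenient to allow Gibbs weights $e^{\mathcal H}$ with $\mathcal H=\sum_{k\ge2}\beta_kH^{(k)}$. Here the $H^{(k)}$ are independent Hamiltonians of the form (1) with order $k$, and $H^{(p)}=H$. Write $\mathcal H(\sigma)=J\cdot b(\sigma)$, where $J$ collects all couplings. Let $J'$ be an independent copy of $J$, and let $Z_K$ be the partition function.

**Lemma 1.** *Given a Gibbs sample $\sigma$, the law of $J$ satisfies the Poincaré and concentration inequalities with the standard Gaussian constants. For Lipschitz $F$,*

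$$
\big|\mathbb E[F(J)\mid\sigma]-\mathbb EF(J')\big|\le2\sup_{J,\tau}\big|b(\tau)\cdot\nabla F(J)\big|.\tag{12}
$$

*If a function of $(J,\sigma)$ is invariant under relabeling the sites, its conditional law does not depend on $\sigma$.*

*Proof.* Permutations act transitively on $\Sigma_K$. This proves the last claim, and shows that the conditional density of $J$ relative to the Gaussian is $\rho=|\Sigma_K|G(\sigma)$. Since $\log\rho$ is concave in $J$, the Bakry–Émery theorem [14] gives the first claim. For (12), insert $\nabla\rho=\rho\,(b(\sigma)-\langle b\rangle)$ into the Gaussian identity

$$
\operatorname{Cov}(\rho,F)=\int_0^1\mathbb E\,\nabla\rho(J)\cdot\nabla F\big(tJ+\sqrt{1-t^2}J'\big)\,dt.\qquad\square
$$

*Proof of Proposition 1.* Call a sequence of systems *admissible* if $K/N\to m$, $\beta_p\to\beta$ and $\sum_{k\ne p}k^2\beta_k^2\to0$. Call it *pure* if, moreover, $\beta_k=0$ for $k\ne p$. Both classes are stable under deleting a site. Steps 1–3 apply to every admissible sequence.

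*Step 1: one site is independent of the overlaps.* Put $x_i=\partial_iH(\sigma)$, $y_i=\partial_iH(m\mathbf 1)$ and $\ell_i=\partial_i\mathcal H(\sigma)$. For fixed $\sigma$, each of these vectors is a linear image of $J$, with diagonal covariances $O(1)$ and off-diagonal covariances $O(1/N)$. The linear maps therefore have bounded norm.

By Lemma 1, given the sample $\sigma$, all coordinates have bounded means and uniformly Gaussian tails. For bounded Lipschitz $\psi$, the average $N^{-1}\sum_i\psi(\sigma_i,x_i,y_i)$ deviates from its mean by $\eta$ with probability at most $2e^{-c\eta^2N}$. By site symmetry, the triple $(\sigma_1,x_1,y_1)$ of the first replica is then asymptotically independent of the overlap array. Let $\pi_N$ be the law of this triple.

*Step 2: the cavity representation.* Let $\mathcal A(\sigma)=(N-K+1)^{-1}\sum_i\sigma_ie^{-\ell_i}$. Multilinearity gives $Z_{K-1}/Z_K=\langle\mathcal A\rangle$. Moreover, the Gibbs measure on $\Sigma_{K-1}$ is obtained by sampling from $\mathcal AG/\langle\mathcal A\rangle$ and deselecting a site chosen with weights $\sigma_ie^{-\ell_i}$.

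By Step 1 and the Poincaré inequality, $\mathcal A$ has variance $O(1/N)$ and mean bounded away from $0$ and $\infty$. Thus $Z_{K-1}/Z_K$ concentrates. The two Gibbs measures can also be coupled to differ at one site with probability tending to one.

Delete the first $j\in\{1,2\}$ sites, and mark the reduced system by a prime. Its Gibbs measure $G'$ still selects $K$ sites. Along a subsequence, $Z'_{K-i}/Z'_K\to z_i\in(0,\infty)$ in probability. Consider limiting averages of bounded continuous functions of the overlaps and of $(\sigma_i,x_i,y_i)_{i\le j}$. In these, $G$ can be replaced by the measure proportional to

$$
z_{\sigma_1+\dots+\sigma_j}\exp\Big(\beta\sum_{i\le j}\sigma_ix_i(\tau)\Big)G'(d\tau).\tag{13}
$$

Indeed, after the above coupling, the two sets of weights differ only by the errors in the $z_i$ and by Gaussian exponents of variance $o(1)$ that are independent of the reduced system. Both normalizing constants, divided by $Z'_K$, are at least one.

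The cavity fields are independent of each other and of $G'$. Their limiting covariances are $\xi'(R)$ between two configurations at overlap $R$, and $\operatorname{Cov}(x_i,y_i)=\operatorname{Var}y_i=\xi'(m^2)$. We may therefore take $x_i(\tau)=y_i+g_i(\tau)$, where $g_i$ is independent of $y_i$ and has covariance $\xi'(R)-\xi'(m^2)+o(1)$.

*Step 3: sites with very negative $y_i$ yield (5).* Take $j=1$. Pass to a subsequence along which $\pi_N$ and the overlap arrays of $G$ and $G'$ converge. For a continuous function $\phi$ of the overlaps of $n$ replicas and $t\in\mathbb R$, put

$$
E_\phi(\varepsilon)=\mathbb E\,\frac{\big\langle\phi\,e^{tg(\tau^1)}\prod_{l=2}^n(1+\varepsilon e^{\beta g(\tau^l)})\big\rangle'}{\big(\langle1+\varepsilon e^{\beta g}\rangle'\big)^n}.
$$

Apply Steps 1 and 2 to $(1-\sigma_1)e^{t(x_1-y_1)}\psi(y_1)$, where $\psi$ is continuous with compact support. The Gaussian tails give uniform integrability. With $\varepsilon=z_1e^{\beta y_1}$ and $\bar\phi=\lim\mathbb E\langle\phi\rangle$, we obtain

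$$
\mathbb E\,\psi(y_1)\big[E_\phi(\varepsilon)-\bar\phi\,E_1(\varepsilon)\big]\to0.\tag{14}
$$

Let $V_0=\xi'(m)-\xi'(m^2)$ and $e_t(q)=\exp\big(t\beta[\xi'(q)-\xi'(m^2)]\big)$. The denominator in $E_\phi$ is at least one. Hence, uniformly for $0<\varepsilon\le1$,

$$
e^{-t^2V_0/2}E_\phi(\varepsilon)=\mathbb E\langle\phi\rangle'+\varepsilon e^{\beta^2V_0/2}\,\mathbb E\Big\langle\phi\Big(\sum_{l=2}^ne_t(R_{1l})-n\,e_t(R_{1,n+1})\Big)\Big\rangle'+O(\varepsilon^2)+o(1).
$$

Since $y_1$ is a nondegenerate Gaussian, we can let $N\to\infty$ and then localize $\varepsilon$ at arbitrarily small values. The terms of orders $1$ and $\varepsilon$ in (14) must vanish separately.

The first says that $G$ and $G'$ have the same limiting array. The second is (5) tested against $e_t$, with $\mu$ replaced by the limiting law $\zeta$ of $R_{12}$. The $e_t$ span a dense subspace of $C[0,1]$, so (5) holds.

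The expansion with $\phi=1$ also shows that $\lim\pi_N$ determines $z_1\int e_t\,d\zeta$ for all $t$. It therefore determines $\zeta$.

*Step 4: identification of the limit.* For fixed coefficients with $\tilde\xi(q)=\sum_k\beta_k^2q^k$ entire, the Parisi formula reads

$$
\lim\frac1N\mathbb E\log Z_K=\min\tilde{\mathcal P}=\frac{\tilde\xi(m)}2+\inf_{\nu,h}\Big\{\Psi(\nu,h)-mh+\frac12\int\tilde\xi^*\,d\nu\Big\}.\tag{15}
$$

Here $\tilde{\mathcal P}$ is $\mathcal P$ with $\beta^2\xi$ replaced by $\tilde\xi$, and $\tilde\xi^*$ is the Legendre transform on $[0,\infty)$. The measure $\nu$ ranges over compactly supported laws on $[0,\infty)$, and the one-spin functional $\Psi$ does not involve $\tilde\xi$. The infimum is attained at the image under $\tilde\xi'$ of any minimizer of $\tilde{\mathcal P}$.

This is [15, Cor. 8.3] together with [16, Eq. (1.3), Thm. 1.1 and Prop. 2.3]. Those results concern $\mathcal H-\frac N2\tilde\xi(R_{11})+hNR_{11}$ on $\{0,1\}^N$. Its limiting free energy is $C^1$ in $h$, and its density concentrates at the derivative. Choosing this derivative equal to $m$ gives (15), since the constrained free energy is continuous in the density. Omitting repeated indices changes the covariance by $O(1)$ and does not affect the limit.

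Take $\beta_p=\beta$ and $\beta_k=\delta/k!$ for $k\ne p$, and let $\mu_\delta$ be a minimizer. We use the differentiability argument of [17]. The limit (15) is convex in $\beta_k$. Freezing an optimal $(\nu,h)$ gives a function that touches it from above, with derivative $\beta_k(m^k-\int q^kd\mu_\delta)$. The finite-$N$ derivatives, which equal $\beta_k(m^k-\mathbb E\langle R_{12}^k\rangle)+o(1)$, must converge to this value. As this holds for every $k\ge2$, the overlap law converges to $\mu_\delta$.

Fix a sequence $\delta\to0$ along which $\mu_\delta\to\mu$. By continuity, $\mu$ minimizes $\mathcal P$. Given a pure sequence, add the above perturbation with $\delta=\delta_N$ running through this sequence so slowly that the perturbed overlap law converges to $\mu$.

The perturbed sequence is admissible. With probability tending to one, its Gibbs measure is at most $e^{o(N)}$ times the unperturbed one. By the exponential concentration in Step 1, the two laws $\pi_N$ have the same limits along subsequences. By Step 3, so do the two overlap laws. Every pure sequence therefore converges to the cascade of $\mu$.

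*Step 5: triple overlaps.* We use the change-of-density property of cascades [13, Thm. 4.4], [18]. Suppose that in (13) the measure $G'$ is a finite cascade and $z_i=z^i$. Then the law of the overlaps is unchanged, and given the overlaps, different cavity sites are independent. At each site the spins are generated by copies of (4), started from $\log z$, that branch at the times $R_{ab}$. Replica $a$ has spin one with probability $u_m^a$.

Averages under (13) are continuous in the law of the overlap array, as one sees by truncating the fields and approximating the inverse denominator by polynomials. The description therefore extends to general $\mu$.

For $j=1$ it gives $m=\Phi_x(0,\log z_1)$, so $z_1=e^h$. This holds for every pure sequence, and hence $z_2=e^{2h}$. For $j=2$, site symmetry and conditional independence give

$$
\mathbb E\big\langle(R_{123}-T(s,t))^2\big\rangle=\mathbb E\Big\langle\prod_{i=1,2}\big(\sigma_i^1\sigma_i^2\sigma_i^3-T(s,t)\big)\Big\rangle+o(1)\to0.
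$$

The same computation with two replicas gives $\mathbb Eu_s^2=s$ on $\operatorname{supp}\mu$. $\square$

We return to $\mathcal H=\beta H$. The next two lemmas give a meaning to $n\to0$.

**Lemma 2.** *Let $F(J,\sigma)$ be a polynomial in $J$ of degree at most $D$. For integers $n\ge1$, the quantity*

$$
\Xi(n)=\mathbb E\Big\langle F\Big(J'+\sum_{a=1}^nb(\sigma^a),\ \sigma^1\Big)\Big\rangle
$$

*is a polynomial in $n$ of degree at most $D$, and*

$$
\mathbb E\langle F(J,\sigma)\rangle=\Xi(0)=\sum_{n=1}^{D+1}(-1)^{n-1}\binom{D+1}n\,\Xi(n).\tag{16}
$$

*Proof.* For $F=\mathbf 1_{\{\sigma=\sigma_0\}}e^{t\cdot J}$, independence of $J'$ gives

$$
\Xi(n)=e^{|t|^2/2}\,\mathbb E\big[G(\sigma_0)\,e^{t\cdot b(\sigma_0)}\langle e^{t\cdot b}\rangle^{n-1}\big].
$$

The Gaussian shift $J\mapsto J+t$ shows that $\mathbb E\langle F\rangle$ is the same expression with $n=0$. Its Taylor coefficients in $t$ of order at most $D$ are polynomials in $n$ of degree at most $D$. The last equality in (16) says that the $(D+1)$-st finite difference of $\Xi$ vanishes. $\square$

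Consider ultrametric arrays with off-diagonal values $q_1<\dots<q_r$ and diagonal value $q_{r+1}=m>q_r$. A *replica sum* is a linear combination of expressions

$$
V=\sum_{a_2,\dots,a_s\le n}\varphi\big((R_{a_ia_j})_{i,j\le s}\big),\qquad a_1=1.
$$

Replica sums form an algebra. A *Parisi array* with block sizes $n=n_0,n_1,\dots,n_r=1$ is one in which every ball $\{b:R_{ab}\ge q_l\}$ has $n_{l-1}$ elements. The following lemma makes precise the familiar agreement between Parisi's algebra and (5) [19].

**Lemma 3.** *On Parisi arrays, a replica sum $V$ equals a unique polynomial $\widehat V(n_0,\dots,n_{r-1})$, and $V\mapsto\widehat V$ is multiplicative. On a random array satisfying (5), $\mathbb EV$ is a polynomial in $n$. Its value at $n=0$ is $\widehat V(\alpha_0,\dots,\alpha_{r-1})$, where $\alpha_0=0$ and $\alpha_l=\mathbb P(R_{12}\le q_l)$.*

*Proof.* Grouping the indices by their coincidences shows that $\mathbb EV$ is a polynomial in $n$. We induct on $s$.

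Fix $a_1,\dots,a_{s-1}$. By ultrametricity, the balls $B_{il}=\{a:R_{a_ia}\ge q_l\}$ form a tree once $B_{il}$ and $B_{jl}$ are identified for $R_{a_ia_j}\ge q_l$. The balls containing $a_s$ form a path from the root, and this path determines the overlaps of $a_s$ with the other indices. Telescoping along the path writes $\varphi$ as a combination of the indicators $\mathbf 1\{a_s\in B_{il}\}$. The coefficients depend only on the overlaps among $a_1,\dots,a_{s-1}$.

On a Parisi array, summing over $a_s$ replaces each indicator by $n_{l-1}$. On the random array, suppose that $a_1,\dots,a_{s-1}$ take $d$ distinct values, of which $e$ lie in $B_{il}$. By (5), each other replica lies in $B_{il}$ with conditional probability $(e-\alpha_{l-1})/d$. The sum therefore has conditional mean

$$
e+(n-d)\frac{e-\alpha_{l-1}}d=\alpha_{l-1}+n\,\frac{e-\alpha_{l-1}}d.
$$

After the remaining sums, the last term contributes $n$ times a polynomial in $n$. Thus the two recursions agree at $n=0$.

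The ratios $n_{l-1}/n_l$ can be arbitrary positive integers. This makes $\widehat V$ unique, and hence multiplicative. $\square$

*Proof of Theorem 1.* The proof has four steps.

*Step 1: $n$ planted replicas.* Condition on $\sigma^1,\dots,\sigma^n$. Counting common hyperedges shows that the active off-diagonal entries of $M(\sigma^1)$, built from $J'$, have the law of $\omega_{ij}+\omega_i+\omega_j+\omega_0$. The summands are independent centered Gaussians, and $\omega_{ij},\omega_i,\omega_0$ have respective variances

$$
c_N^2\binom{K-4}{p-2},\qquad c_N^2\binom{K-4}{p-3},\qquad c_N^2\binom{K-4}{p-4}.
$$

Adding $b(\sigma^a)$ to the disorder adds $\beta c_N^2\binom{NR_{1a}-2}{p-2}\sigma_i^a\sigma_j^a$ to these entries. Let $v_a$ be the restriction of $\sigma^a/\sqrt N$ to the support of $\sigma^1$. The normalized matrix in Lemma 2 is then

$$
W+P-\operatorname{diag}P,\qquad P=\sum_{a=1}^n\big(\kappa(R_{1a})+o(1)\big)v_av_a^{\mathsf T}+\eta v_1^{\mathsf T}+v_1\eta^{\mathsf T}.\tag{17}
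$$

Here $\eta$ is a Gaussian vector independent of $W$, with covariance of norm $O(1/N)$ and $|\eta|^2\to(p-2)/m$.

The matrix $W$ differs from an orthogonally invariant Gaussian matrix by a diagonal matrix of vanishing norm. Hence, for large $z=w+w^{-1}$ and bounded vectors $v,v'$ independent of $W$,

$$
v^{\mathsf T}(z-W)^{-1}v'-w\,v^{\mathsf T}v'\to0.\tag{18}
$$

It follows that $\log\det(z-W-P)-\log\det(z-W)-\log\det(I-wP)\to0$. Using

$$
\log(z-x)=-\log w-\sum_{k\ge1}\Gamma_k(x)\frac{w^k}k,\tag{19}
$$

we obtain $\operatorname{Tr}\Gamma_k(W+P)-\operatorname{Tr}\Gamma_k(W)-\operatorname{Tr}P^k\to0$.

The matrix $\operatorname{diag}P$ has bounded trace norm and vanishing Hilbert–Schmidt norm. Subtracting it changes the trace by $-\sum_iP_{ii}\Gamma_k'(W)_{ii}+o(1)$. For $k\ge2$ this tends to zero, because $\Gamma_k'$ has semicircle average zero. All errors are bounded by polynomials in $\|W\|$ and $|\eta|$, so they vanish in every moment.

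Since $\eta$ is asymptotically orthogonal to the $v_a$, a Schur complement gives

$$
\det(I-wP)=\det(I_n-Q\Lambda)+o(1),\qquad Q_{ab}=R_{1ab}.
$$

Here $\Lambda$ is diagonal, with $\Lambda_1=w\kappa(m)+(p-2)w^2/m$ and $\Lambda_a=w\kappa(R_{1a})$ for $a\ne1$. Write $-\log\det(I_n-Q\Lambda)=\sum_k\tau_k^{(n)}w^k/k$. By Proposition 1, in the limit $Q$ is a continuous function of the pair overlaps, and each $\tau_k^{(n)}$ is a replica sum.

The centered traces of $\Gamma_k(W)$, $k\ge2$, converge with all moments to independent variables $\mathcal N_k\sim N(0,2k)$ [1]. Thus for every polynomial $\mathsf F$ in finitely many variables, (16) gives

$$
\mathbb E\big\langle\mathsf F\big((\operatorname{Tr}\Gamma_k(\mathsf M)-\mathbb E\operatorname{Tr}\Gamma_k(W))_{k\ge2}\big)\big\rangle\ \to\ \mathbb E\,\mathsf F\big((\mathcal N_k+\tau_k^{(n)})_{k\ge2}\big)\Big|_{n=0},\tag{20}
$$

where $\mathcal N$ is independent of the overlaps.

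*Step 2: evaluation at $n=0$.* Suppose first that $\mu$ has finite support. By Lemma 3, we may compute on a Parisi array and then substitute $n_l=\alpha_l$. This is a variant of the usual diagonalization of Parisi matrices [19], with replica $1$ distinguished.

Let $\mathcal S_l=\{a:R_{1a}=q_l\}$, so that $|\mathcal S_l|=n_{l-1}-n_l$ for $l\le r$ and $\mathcal S_{r+1}=\{1\}$. Let $(T_{lj})$ be the Gram matrix of $u_{q_1},\dots,u_{q_r},1$ for the inner product in (7). Thus $T_{lj}=T(q_l,q_j)$ for $l\le j\le r$, while $T_{l,r+1}=q_l$. The block of $Q$ between different shells $\mathcal S_l$ and $\mathcal S_j$ is the constant $T_{lj}$. Inside $\mathcal S_l$, we have $Q_{ab}=T_{lj}$ when $R_{ab}=q_j$.

For $l\le j\le r$, consider the vectors supported on $\mathcal S_l$ that are constant on balls of level $q_{j+1}$ and sum to zero on balls of level $q_j$. They are eigenvectors of $Q\Lambda$ with eigenvalue

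$$
w\kappa(q_l)\sum_{i=j}^rn_i\,(T_{l,i+1}-T_{li}),
$$

which becomes $w\vartheta_{lj}$ by (6). For $j>l$ the multiplicity is $|\mathcal S_l|(1/n_j-1/n_{j-1})$, which becomes $\mu_l\mu_j/(\alpha_{j-1}\alpha_j)$. For $j=l$ it is $|\mathcal S_l|/n_l-1$, which becomes $-\mu_l/\alpha_l-1$.

The remaining invariant subspace consists of the vectors constant on each shell. On it, $Q\Lambda$ has entries $w\vartheta_{ll}\delta_{lj}+T_{lj}|\mathcal S_j|\Lambda_{(j)}$, where $\Lambda_{(j)}$ is the value of $\Lambda$ on $\mathcal S_j$ and $\vartheta_{r+1,r+1}=0$. After substituting $|\mathcal S_j|=-\mu_j$ for $j\le r$, this subspace contributes $\det(I-\mathcal K)\prod_l(1-w\vartheta_{ll})$.

The product of all contributions is (9). By multiplicativity, the right side of (20) equals $\mathbb E\mathsf F((\mathcal N_k+\tau_k)_k)$.

For general $\mu$, round the overlaps monotonically to a fine finite subset of $\operatorname{supp}\mu$. Keep $u$ and $T$ fixed, and recompute $\vartheta$ by (6). Rounding preserves ultrametricity and (5). As the mesh vanishes, (7) converges uniformly for small $w$. The right side of (20) converges too, since (16) involves only finitely many $n$. This proves (8) for polynomials.

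*Step 3: general test functions.* By the decomposition in Step 1, the map $J\mapsto\mathsf M$ has norm $O(N^{-1/2})$ into the Hilbert–Schmidt matrices. Its derivative in any direction $b(\tau)$ has bounded trace norm. The matrix built from $J'$ differs from $W$ by a matrix of bounded expected trace norm. Lemma 1 therefore gives

$$
\mathbb E\big\langle(\operatorname{Tr}f(\mathsf M)-\mathbb E\operatorname{Tr}f(W))^2\big\rangle\le C\|f'\|_\infty^2.\tag{21}
$$

Lemma 1 also shows that $\|\mathsf M\|$ has bounded mean and Gaussian tails on the scale $N^{-1/2}$. Only the values of $f$ on a fixed compact interval therefore matter. Approximating $f$ by polynomials in $C^1$ on that interval proves (a).

*Step 4: outliers.* If $f$ has compact support in $\mathbb R\setminus[-2,2]$, the variance in (8) is zero and $\mathbb E\operatorname{Tr}f(W)\to0$. So on this set the eigenvalue counting measure converges vaguely in probability to $\Delta$. As a limit of counting measures, $\Delta$ is there a locally finite sum of atoms with positive integer masses.

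By (19), $\Delta(\log(z-\cdot))=\log\mathcal D(w)+\tau_1w$ for large $z$. The $z$-derivative of the left side is meromorphic on $\mathbb C\setminus[-2,2]$. Its poles are simple and lie at the atoms, with the masses as residues. The map $w\mapsto w+w^{-1}$ sends the punctured unit disc conformally onto that domain. Hence $\mathcal D$ extends to the disc with exactly the stated zeros. $\square$

To prove Theorem 2 we must exclude cancellations between spikes. Let $q_-$ and $q_+$ be the endpoints of $\operatorname{supp}\mu$.

**Lemma 4.** *Let $m\le1/2$ and $(p,m)\ne(2,1/2)$. On $q_-\le s\le t\le m$, the function $\vartheta(s,t)$ is positive, strictly increasing in $s$ and strictly decreasing in $t$.*

*Proof.* Positivity is clear, and $\partial_t\vartheta<0$ for $t>q_-$.

For the dependence on $s$, put $\gamma(t)=\frac{\beta^2}2\int_t^m\xi''\alpha$. Up to a function of $t$, the function $\tilde\Phi(t,y)=\Phi(t,y-\gamma(t))-y/2$ solves (2) with terminal value $\log(2\cosh(y/2))$, so it is even in $y$. The process $Y_t=X_t+\gamma(t)$ has the odd drift $\beta^2\xi''\alpha\tilde\Phi_y$, and $u_t=\frac12+\tilde\Phi_y(t,Y_t)$. Thus $Y_0\le0$, with strict inequality if $m<1/2$.

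Let $\mathcal L$ be the generator of $Y$. Suppose that a bounded odd function $\varrho$ solves $\partial_t\varrho+\mathcal L\varrho+a\varrho=0$, with $a$ bounded, and is positive on $y<0$ at some time. Then it is positive on $y<0$ at all earlier times, by the Feynman–Kac formula stopped at $y=0$. We use this principle three times.

First, $\tilde\Phi_{yyy}$ solves such an equation with $a=3\beta^2\xi''\alpha\tilde\Phi_{yy}$. It is positive on $y<0$ at time $m$, and hence at all times.

Second, fix $t$ and let $\psi(s,y)=\mathbb E[\tilde\Phi_{yy}(t,Y_t)\mid Y_s=y]$. Then $\psi_y$ solves such an equation with $a=\beta^2\xi''\alpha\tilde\Phi_{yy}$, so it is positive on $y<0$.

Third, Itô's formula gives

$$
\partial_s\,\mathbb E\big[u_s\Phi_{xx}(t,X_t)\big]=\beta^2\xi''(s)\,\mathbb E\big[(\tilde\Phi_{yy}\psi_y)(s,Y_s)\big].
$$

The integrand is odd and positive on $y<0$. By the principle with $a=0$, the derivative is nonnegative, and it is positive if $m<1/2$. For $p\ge3$ the factor $\kappa(s)$ is itself strictly increasing. $\square$

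*Proof of Theorem 2.* If $\mu$ has finite support, (9) gives (10). For $r=1$ all exponents are integers. For $r\ge2$, Lemma 4 shows that $\vartheta_{1r}$ is strictly smaller than every other $\vartheta_{lj}$. Its multiplicity is therefore an integer plus $\mu_1\mu_r/\alpha_{r-1}\in(0,1)$. For $r=2$ this fraction equals $\mu_2$. This proves (b), (c) and one direction of (a).

Now let $\operatorname{supp}\mu$ be infinite, and let $E$ be its set of accumulation points. Put $t_0=\max E$ if $\max E>q_-$, and $t_0=q_+$ otherwise. Set $\lambda_0=\vartheta(q_-,t_0)$. By Lemma 4,

$$
0<\lambda_0<\vartheta(s,s)\qquad\text{for all }s\in E\cup\{q_-\}.
$$

Hence only finitely many support points $s$ have $\vartheta(s,s)$ near $\lambda_0$. Near $w_0=1/\lambda_0$, the operator $\mathcal K$ is then analytic up to finitely many rank-one poles, so $\det(I-\mathcal K)$ is meromorphic.

Choose $t_1\in(q_-,t_0)$ such that $\vartheta>\lambda_0$ on $q_-\le s\le t\le t_1$. Integrating by parts in $t$ shows that, up to a function analytic near $w_0$,

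$$
S(w)=\iint_{t>s\vee t_1}\log\big(1-w\vartheta(s,t)\big)\frac{\mu(ds)\,\mu(dt)}{\alpha(t)\alpha(t-)}-\int_{s>t_1}\log\big(1-w\vartheta(s,s)\big)\frac{\mu(ds)}{\alpha(s)}.
$$

The second term has a meromorphic derivative near $w_0$. The first is $\int\log(1-w\lambda)\,\varkappa(d\lambda)$ for a finite positive measure $\varkappa$.

One coordinate of $(q_-,t_0)$ lies in $E$. Moving that coordinate through the support and using strict monotonicity, we see that $\lambda_0$ is an accumulation point of $\operatorname{supp}\varkappa$.

If (10) held, $\mathcal D'/\mathcal D$ would be rational. The Stieltjes transform of $\varkappa$ would then be meromorphic near $\lambda_0$, so $\operatorname{supp}\varkappa$ would be discrete there. This is a contradiction. $\square$

*Proof of Theorem 3.* Apply the decomposition leading to (17) to $M(\mathbf 1)$. The projection $\Pi$ removes the terms containing $\eta$, and every replica has overlap $K/N$ with $\mathbf 1$. With $n$ planted replicas, $L$ therefore becomes

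$$
\Pi W\Pi+c\sum_a\bar v_a\bar v_a^{\mathsf T},\qquad \bar v_a=\Pi\sigma^a/\sqrt N,
$$

up to an error of vanishing norm, where $W$ is now $N\times N$. The limiting Gram matrix of the $\bar v_a$ is $\bar Q_{ab}=R_{ab}-m^2$. By (18) on $\mathbf 1^\perp$ and the resolvent identity, the left side of (11) becomes $c^k(\bar Q^{k+1})_{11}$, with errors vanishing in every moment.

On a Parisi array, put $q_0=m^2$ and $\chi_j=\sum_{i=j}^rn_i(q_{i+1}-q_i)$. The eigenvalues of $\bar Q$ are $\chi_0$, once, and $\chi_j$ with multiplicity $n_0(1/n_j-1/n_{j-1})$ for $1\le j\le r$. All diagonal entries of $\bar Q^{k+1}$ are equal, so

$$
(\bar Q^{k+1})_{11}=\sum_{j=0}^r\frac{\chi_j^{k+1}-\chi_{j+1}^{k+1}}{n_j},\qquad \chi_{r+1}=0.
$$

Each summand is a polynomial in the block sizes. At $n_j=\alpha_j$ the sum equals $(k+1)\int_{m^2}^m\chi^k$. Lemmas 2 and 3, applied to the first two moments and with the same rounding as before, prove (11).

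These moments determine the distribution of the continuous nonincreasing function $c\chi$ on $[m^2,m]$, and hence the function itself. Its slope near $m$ is $-c$, and $\alpha=-\chi'$ almost everywhere. $\square$

The broken alternative in Theorem 2 always occurs at low temperature, by the classical entropy argument. If $\mu=\delta_q$, then (3) and Gaussian integration by parts give the limiting entropy per site as

$$
-\mathbb E\big[u_q\log u_q+(1-u_q)\log(1-u_q)\big]-\tfrac12\beta^2\big[\xi(m)-\xi(q)-(m-q)\xi'(q)\big].
$$

Here $u_q$ has mean $m$ and is the logistic function of a Gaussian of variance $\beta^2\xi'(q)$, with $q\ge m^2$. As $\beta\to\infty$ the first term vanishes, while $m-q=\mathbb Eu_q(1-u_q)$ is of order $1/\beta$. The entropy would become negative, so $\mu$ is not a point mass for large $\beta$.

The universality of the one-matrix spectrum thus ends at the first correction to the semicircle. Any outliers are self-averaging and can be read from one matrix. The shifts $\tau_k$ are accompanied by noise of order one, so measuring the fractional multiplicities requires an average over disorder. Proposition 1 also identifies the overlap law in the two-replica transform of [6] with the Parisi measure.

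We have not shown that $\mathcal D$ alone determines $\mu$, nor that Theorem 2 extends to $m>1/2$. The fluctuations of the extreme bulk eigenvalues and the zero-temperature spectrum also remain open.

---

[1] K. Johansson, Duke Math. J. **91**, 151 (1998); Z. D. Bai and J. Yao, Bernoulli **11**, 1059 (2005); G. W. Anderson and O. Zeitouni, Probab. Theory Relat. Fields **134**, 283 (2006).

[2] J. Baik and J. O. Lee, Ann. Henri Poincaré **18**, 1867 (2017).

[3] J. Baik, G. Ben Arous, and S. Péché, Ann. Probab. **33**, 1643 (2005); F. Benaych-Georges and R. R. Nadakuditi, Adv. Math. **227**, 494 (2011).

[4] H. Sompolinsky, Phys. Rev. B **23**, 1371 (1981); M. Mézard and G. Parisi, J. Physique Lett. **45**, L707 (1984). See also C. Dasgupta and H. Sompolinsky, Phys. Rev. B **27**, 4511 (1983).

[5] J. H. de M. Goulart, R. Couillet, and P. Comon, *A random matrix perspective on random tensors*, J. Mach. Learn. Res. **23** (2022); S. S. Mukherjee, D. Pal, and H. Talukdar, *Spectra of adjacency and Laplacian matrices of Erdős–Rényi hypergraphs*, preprint (2024).

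[6] I. Pérez Castillo, *Spectral signatures of replica symmetry breaking in optimization-induced random matrices*, arXiv:2607.10513.

[7] V. Erba, N. M. Kupferschmid, R. Pérez Ortiz, and L. Zdeborová, *The maximum-average subtensor problem: equilibrium and out-of-equilibrium properties*, arXiv:2506.15400.

[8] P. M. Aronow and P. Lopatto, *Overlap structure of mixed even p-spin models*, arXiv:2609.17442.

[9] P. M. Aronow and P. Lopatto, *Quantitative Parisi formulas and fluctuations in the Sherrington–Kirkpatrick model*, arXiv:2609.09103.

[10] J. Boursier and J.-C. Mourrat, *Free energy of non-convex multi-species Ising spin glasses with external fields*, arXiv:2610.18350.

[11] L. De Sanctis and S. Franz, in *Spin Glasses: Statics and Dynamics* (Birkhäuser, 2009); D. Panchenko, *The Mézard–Parisi ansatz via the Franz–De Sanctis identities*, arXiv:2612.20232.

[12] A. Auffinger and W.-K. Chen, Commun. Math. Phys. **335**, 1429 (2015); A. Jagannath and I. Tobasco, Proc. Amer. Math. Soc. **144**, 3135 (2016).

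[13] D. Panchenko, *The Sherrington–Kirkpatrick Model* (Springer, 2013).

[14] D. Bakry, I. Gentil, and M. Ledoux, *Analysis and Geometry of Markov Diffusion Operators* (Springer, 2014).

[15] H.-B. Chen and J.-C. Mourrat, *On the free energy of vector spin glasses with non-convex interactions*, arXiv:2311.08980.

[16] H.-B. Chen, *On the self-overlap in vector spin glasses*, arXiv:2311.09880.

[17] M. Talagrand, J. Funct. Anal. **231**, 269 (2006); D. Panchenko, Electron. Commun. Probab. **13**, 241 (2008).

[18] E. Bolthausen and A.-S. Sznitman, Commun. Math. Phys. **197**, 247 (1998); A. Auffinger and A. Jagannath, J. Stat. Phys. **174**, 316 (2019).

[19] M. Mézard, G. Parisi, and M. A. Virasoro, *Spin Glass Theory and Beyond* (World Scientific, 1987); M. Mézard and G. Parisi, J. Phys. I **1**, 809 (1991); F. Baffioni and F. Rosati, Eur. Phys. J. B **17**, 439 (2000).
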